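\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\DeclareMathOperator{\cl}{cl}

\title{A Short Proof of Convergence and Infeasibility Detection\\ for approximate ADMM}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The alternating direction method of multipliers (ADMM) tolerates summable errors in its linear solves and projections. Rontsis, Goulart and Nakatsukasa proved that its iterates then converge to a KKT point if there is one, and that otherwise their successive differences converge, with every nonzero limit certifying infeasibility. We give a short, self-contained proof of this theorem. It rests on one inequality, which compares the iterates with points that need not satisfy complementarity. These points form a convex set on which the ADMM step is affine, so the limit and the certificates come from a single projection. The proof requires no asymptotic theory of nonexpansive operators and applies to any nonempty closed convex constraint set.
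\end{abstract}

\section{Introduction}
Large semidefinite and quadratic programs are often solved with ADMM, the method behind solvers such as \texttt{COSMO} \cite{cosmo} and \texttt{OSQP} \cite{osqp}. An iteration consists of a linear solve and a projection, and much time can be saved by performing these approximately. A solver that does so must still find solutions and recognize infeasible problems. Rontsis, Goulart and Nakatsukasa \cite[Theorem 2.1]{RGN} showed that summable errors preserve both abilities.

Their proof has three components. Convergence to a KKT point is taken from Eckstein and Bertsekas \cite{EB}. Convergence of the successive differences is obtained by extending results of Pazy \cite{Pazy}, Ishikawa \cite{Ishikawa}, and Baillon, Bruck and Reich \cite{BBR} to inexact iterations. The limits are then identified with those of exact ADMM, which are certificates by a theorem of Banjac, Goulart, Stellato and Boyd \cite{BGSB}.

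The last component has since been reproved in greater generality. Banjac and Lygeros \cite{BL} treat arbitrary closed convex sets in Hilbert space. They start from \cite{Pazy,BBR} and study projections of divergent sequences through Moreau's decomposition. Banjac \cite{Banjac} treats general convex functions by splitting the minimal displacement vector into orthogonal primal and dual parts. His argument starts from \cite{Pazy,BBR} and the range formula of Bauschke, Hare and Moursi \cite{BHM}. A counterpart of this splitting appears in the recent analysis of a linearized ADMM \cite{BPMS}. Both \cite{BL} and \cite{Banjac} concern exact iterations, and both quote the convergence of the successive differences of the fixed-point sequence.

Our proof treats convergence, errors and certificates together. The iterates of exact ADMM satisfy a complementarity condition, which is not convex. Once this condition is dropped, the possible steps form an affine image of a convex set. Dropping it costs only an additive constant in the usual contraction estimate, and a constant does not affect the speed of a divergent sequence. The steps therefore converge to the least-norm point of an explicit closed convex set, and the optimality condition for that point leads to the certificates.

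Several ingredients are borrowed. Without its additive constant, Lemma~\ref{lem:key} is the familiar averagedness of Douglas--Rachford splitting \cite{LM,EB}. The constant comes from the property of subdifferentials exploited by Br\'ezis and Haraux \cite{BH}, which also underlies \cite{BHM}. Lemma~\ref{lem:speed} compares $N$ steps with one step, as in \cite{BBR,RGN}, but replaces Ishikawa's estimate by the strong nonexpansiveness argument of Bruck and Reich \cite{BR}. The link between the speed of divergence and a least-norm vector is due to Pazy \cite{Pazy}, and certificates are extracted from least-norm vectors in \cite{LRY,Banjac}. None of these results is assumed below. From convex analysis we need only two textbook facts about a nonempty closed convex set: its projection exists, is continuous and satisfies the usual variational inequality; and the set is the intersection of the closed half-spaces containing it.

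\emph{Notation used}: The Euclidean norm is $\norm{\cdot}_2$, and $u\approx_\epsilon v$ means $\norm{u-v}_2\le\epsilon$. For a nonempty closed convex set $\C$, we write $\Pi_\C$ for the Euclidean projection, $S_\C(y):=\sup_{z\in\C}y^Tz$ for the support function, and $\C^\infty:=\{d : \C+td\subseteq\C\ \forall t\ge0\}$ for the recession cone. The set $\B:=\{y : S_\C(y)<\infty\}$ is a convex cone containing $0$. The polar of a cone $\mathcal K$ is $\mathcal K^\circ$, and $\cl$ denotes closure.

\section{Approximate ADMM}
Let $P\in\R^{n\times n}$ be symmetric positive semidefinite, $q\in\R^n$, $A\in\R^{m\times n}$, and let $\C\subseteq\R^m$ be nonempty, closed and convex. This covers the translated products of cones considered in \cite{RGN}. The problem and its dual are
\begin{align}
&\text{minimize}\quad \tfrac12x^TPx+q^Tx &&\text{subject to}\quad Ax=z,\quad z\in\C, \tag{$\mathcal P$}\label{P}\\
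&\text{maximize}\quad {-\tfrac12}x^TPx-S_\C(y) &&\text{subject to}\quad Px+q+A^Ty=0,\quad y\in(\C^\infty)^\circ. \tag{$\mathcal D$}\label{D}
\end{align}
A \emph{KKT point} is a triple $(x,z,y)$ with
\begin{equation}\label{kkt}
Ax=z,\qquad Px+q+A^Ty=0,\qquad z\in\C,\qquad y^Tz=S_\C(y).
\end{equation}
The last condition, complementarity, says that $y$ is normal to $\C$ at $z$.

Fix $\rho,\sigma>0$, $\alpha\in(0,2)$ and summable nonnegative sequences $(\mu^k)$, $(\nu^k)$. From an arbitrary $(x^0,z^0,y^0)$, approximate ADMM iterates\footnote{This is \cite[Algorithm 1]{RGN}. Its arXiv version has the misprint $\tilde x^{k+1}$ for $\tilde z^{k+1}$ in \eqref{alg:y}.}
\begin{subequations}\label{alg}
\begin{align}
\begin{bmatrix}\tilde x^{k+1}\\ \tilde z^{k+1}\end{bmatrix}
&\approx_{\mu^k}
\begin{bmatrix}P+\sigma I&\rho A^T\\ \rho A&-\rho I\end{bmatrix}^{-1}
\begin{bmatrix}\sigma x^k+A^T(\rho z^k-y^k)-q\\0\end{bmatrix},\label{alg:lin}\\
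x^{k+1}&=\alpha\tilde x^{k+1}+(1-\alpha)x^k,\label{alg:x}\\
z^{k+1}&\approx_{\nu^k}\Pi_\C\big(\alpha\tilde z^{k+1}+(1-\alpha)z^k+y^k/\rho\big),\label{alg:z}\\
y^{k+1}&=y^k+\rho\big(\alpha\tilde z^{k+1}+(1-\alpha)z^k-z^{k+1}\big).\label{alg:y}
\end{align}
\end{subequations}
The matrix is invertible because its Schur complement $P+\sigma I+\rho A^TA$ is positive definite.

\begin{theorem}[{cf.\ \cite[Theorem 2.1]{RGN}}]\label{thm:main}
If \eqref{P} has a KKT point, then the iterates $(x^k,z^k,y^k)$ of \eqref{alg} converge to a KKT point. Whether or not it has one, the limits
\[
\delta x:=\lim_{k\to\infty}(x^{k+1}-x^k),\qquad \delta y:=\lim_{k\to\infty}(y^{k+1}-y^k)
\]
exist and have the following properties.
\begin{enumerate}[(i)]
\item If $\delta y\neq0$, then $A^T\delta y=0$ and $S_\C(\delta y)<0$, and \eqref{P} is infeasible.
\item If $\delta x\neq0$, then $P\delta x=0$, $A\delta x\in\C^\infty$ and $q^T\delta x<0$, and \eqref{D} is infeasible.
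\item If both limits are nonzero, then both conclusions hold.
\end{enumerate}
\end{theorem}

Section~\ref{sec:asym} establishes the basic inequality and describes the limit of the steps. Section~\ref{sec:proof} deduces Theorem~\ref{thm:main}.

\section{The asymptotic behaviour of the steps}\label{sec:asym}
Give $\R^n\times\R^m$ the inner product $\ip{(a,b)}{(a',b')}:=\sigma a^Ta'+\rho b^Tb'$, with norm $\norm{\cdot}$. For any triple $w=(x,z,y)$, let $(\tilde x,\tilde z)$ be the exact value of the right-hand side of \eqref{alg:lin} at $w$. Define the \emph{state} and the \emph{step} of $w$ by
\[
s(w):=(x,\,z+y/\rho),\qquad r(w):=(a,b):=(\tilde x-x,\,\tilde z-z).
\]
Both maps are affine. In these variables the linear system reads
\begin{equation}\label{step}
\sigma a+\rho A^Tb=-(P\tilde x+q+A^Ty),\qquad b=A\tilde x-z,\qquad\text{where }\tilde x=x+a.
\end{equation}
We shall compare the iterates with all points of the convex set $\W$ below, measuring the failure of complementarity by the \emph{gap} $g$:
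\[
\W:=\R^n\times\C\times\B,\qquad g(w):=S_\C(y)-y^Tz\in[0,\infty)\quad(w\in\W).
\]
Since \eqref{step} determines $(a,b)$ uniquely, the KKT points are exactly the $w\in\W$ with $r(w)=0$ and $g(w)=0$.

\begin{lemma}\label{lem:key}
Let $w,w'\in\W$, and put $\Delta s:=s(w)-s(w')$ and $\Delta r:=r(w)-r(w')$. Then
\[
\norm{\Delta s+\alpha\Delta r}^2+\alpha(2-\alpha)\norm{\Delta r}^2\le\norm{\Delta s}^2+2\alpha\big(g(w)+g(w')\big).
\]
\end{lemma}
\begin{proof}
Write $\Delta$ for the difference of any quantity at $w$ and $w'$. Subtract the two instances of the first equation in \eqref{step} and multiply by $\Delta\tilde x^T$. As $\Delta\tilde x=\Delta x+\Delta a$ and $A\Delta\tilde x=\Delta z+\Delta b$, we get
\[
\sigma\Delta a^T(\Delta x+\Delta a)+(\rho\Delta b+\Delta y)^T(\Delta z+\Delta b)=-\Delta\tilde x^TP\Delta\tilde x\le0.
\]
The left side equals $\ip{\Delta s}{\Delta r}+\norm{\Delta r}^2+\Delta y^T\Delta z$. The bounds $y^Tz'\le S_\C(y)$ and $(y')^Tz\le S_\C(y')$ give $-\Delta y^T\Delta z\le g(w)+g(w')$. Hence $\ip{\Delta s}{\Delta r}+\norm{\Delta r}^2\le g(w)+g(w')$. Multiply by $2\alpha$ and add $\norm{\Delta s}^2$.
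\end{proof}

We next account for the errors. The continuous map
\[
h(x,v):=\big(x,\ \Pi_\C v,\ \rho(v-\Pi_\C v)\big)
\]
produces a triple with state $(x,v)$. By the variational inequality for $\Pi_\C$, this triple lies in $\W$ and has zero gap. For the iterates $w^k:=(x^k,z^k,y^k)$, set
\[
s^k=(x^k,v^k):=s(w^k),\qquad \hat w^k=(x^k,\hat z^k,\hat y^k):=h(s^k),\qquad r^k=(a^k,b^k):=r(\hat w^k).
\]
By \eqref{alg:y}, the vector projected in \eqref{alg:z} is $v^{k+1}$, so $z^{k+1}\approx_{\nu^k}\hat z^{k+1}$. Also $y^k-\hat y^k=\rho(\hat z^k-z^k)$. Thus $\sum_k\norm{w^k-\hat w^k}_2<\infty$. Next, \eqref{alg:x} and \eqref{alg:y} give $s^{k+1}-s^k=\alpha(\tilde x^{k+1}-x^k,\tilde z^{k+1}-z^k)$, which differs from $\alpha r(w^k)$ by at most a constant times $\mu^k$. Since $r$ is affine, hence Lipschitz,
\begin{equation}\label{iter}
s^{k+1}=s^k+\alpha r^k+e^k,\qquad\text{with}\quad E:=\sum_{k\ge0}\norm{e^k}<\infty.
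\end{equation}
For any $w\in\W$, Lemma~\ref{lem:key} applied to $\hat w^k$ and $w$, together with the triangle inequality, now yields
\begin{equation}\label{dist}
\norm{s^{k+1}-s(w)}\le\sqrt{\norm{s^k-s(w)}^2+2\alpha g(w)}+\alpha\norm{r(w)}+\norm{e^k}.
\end{equation}
The errors will be absorbed by a standard observation. For nonnegative sequences $(t_k)$ and $(\gamma_k)$ with $\sum\gamma_k<\infty$,
\begin{equation}\label{quasi}
t_{k+1}\le t_k+\gamma_k\ \ \forall k\quad\Longrightarrow\quad \lim_k t_k\text{ exists and is at most }t_0+\textstyle\sum_k\gamma_k,
\end{equation}
because $t_k+\sum_{j\ge k}\gamma_j$ is nonincreasing.

Finally, $r(\W)$ is convex, being an affine image of $\W$. Let $\ell$ be the projection of $0$ onto $\cl r(\W)$ in the norm $\norm{\cdot}$. Its variational inequality is
\begin{equation}\label{vi}
\ip{\ell}{r(w)}\ge\norm{\ell}^2\qquad\forall w\in\W.
\end{equation}

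\begin{theorem}\label{thm:steps}
The steps $r^k$ converge to $\ell$.
\end{theorem}
The proof, in Appendix~\ref{app}, compares a lower and an upper bound on the growth of $(s^k)$. Both bounds come from Lemma~\ref{lem:key}.

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}
Suppose first that a KKT point exists, so that $\ell=0$. For every KKT point $w$, \eqref{dist} and \eqref{quasi} show that $\norm{s^k-s(w)}$ converges. In particular $(s^k)$ is bounded and has a cluster point $s^*$. Continuity and Theorem~\ref{thm:steps} give $r(h(s^*))=0$, so $h(s^*)$ is a KKT point with state $s^*$. Therefore $\norm{s^k-s^*}$ converges, necessarily to $0$. Hence $\hat w^k=h(s^k)\to h(s^*)$, and $w^k$ has the same limit.

Now drop the assumption that a KKT point exists. Write
\[
\ell=(\bar a,\bar b),\qquad \eta:=\rho(\bar b-A\bar a).
\]
By \eqref{iter} and Theorem~\ref{thm:steps}, $x^{k+1}-x^k\to\alpha\bar a$ and $v^{k+1}-v^k\to\alpha\bar b$. By \eqref{step}, $Ax^k-\hat z^k=b^k-Aa^k$ converges. So does $Ax^k-z^k$, and thus $z^{k+1}-z^k\to\alpha A\bar a$. Since $y^k=\rho(v^k-z^k)$, both limits in the theorem exist:
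\begin{equation}\label{limits}
\delta x=\alpha\bar a,\qquad\delta y=\alpha\eta.
\end{equation}
The certificate conditions follow from the identities below, which are known for exact ADMM \cite{BGSB,BL}.

\begin{proposition}\label{prop:cert}
We have $P\bar a=0$, $A\bar a\in\C^\infty$, $A^T\eta=0$, and
\[
q^T\bar a=-\sigma\norm{\bar a}_2^2-\rho\norm{A\bar a}_2^2,\qquad S_\C(\eta)=-\norm{\eta}_2^2/\rho.
\]
\end{proposition}
\begin{proof}
Note that $\ip{\ell}{(a,b)}=\bar a^T(\sigma a+\rho A^Tb)+\eta^Tb$. Substituting \eqref{step} into \eqref{vi} therefore gives
\begin{equation}\label{linear}
\ip{\ell}{r(w)}=(A^T\eta-P\bar a)^T\tilde x-(A\bar a)^Ty-\eta^Tz-q^T\bar a\ \ge\ \norm{\ell}^2.
\end{equation}
Every $(\tilde x,z,y)\in\R^n\times\C\times\B$ occurs here: given such a triple, \eqref{step} defines $b$, then $a$, then $x$. We vary the three variables in turn.
\begin{itemize}
\item Since $\tilde x$ is free, $A^T\eta=P\bar a$.
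\item Since $\B$ is a cone, $(A\bar a)^Ty\le0$ for all $y\in\B$. As $\C=\{z: y^Tz\le S_\C(y)\ \forall y\in\B\}$, it follows that $A\bar a\in\C^\infty$.
\item Taking $y=0$ and the infimum over $z\in\C$ gives $-S_\C(\eta)-q^T\bar a\ge\norm{\ell}^2$. In particular $\eta\in\B$.
\end{itemize}
Together these give $\bar a^TP\bar a=(A\bar a)^T\eta\le0$. Hence $P\bar a=0$ and $A^T\eta=0$.

At $w=\hat w^k$, the equality in \eqref{linear} can now be written as
\[
\ip{\ell}{r^k-\ell}=\big[-(A\bar a)^T\hat y^k\big]+\big[S_\C(\eta)-\eta^T\hat z^k\big]+\big[-S_\C(\eta)-q^T\bar a-\norm{\ell}^2\big].
\]
Each bracket is nonnegative and the left side tends to $0$. Thus $(A\bar a)^T\hat y^k\to0$ and $\eta^T\hat z^k\to S_\C(\eta)$. Multiply the first two equations of \eqref{step} at $\hat w^k$ by $\bar a^T$ and $\eta^T$ respectively. The terms in $\tilde x$ vanish, and in the limit
\[
\sigma\norm{\bar a}_2^2+\rho(A\bar a)^T\bar b=-q^T\bar a,\qquad \eta^T\bar b=-S_\C(\eta).
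\]
Substituting $\bar b=A\bar a+\eta/\rho$ and using $A^T\eta=0$ gives the two identities.
\end{proof}

By \eqref{limits} and Proposition~\ref{prop:cert}, a nonzero $\delta y$ satisfies the conditions in (i), and a nonzero $\delta x$ satisfies those in (ii). In the first case, a feasible point of \eqref{P} would give
\[
0=\delta y^TAx=\delta y^Tz\le S_\C(\delta y)<0.
\]
In the second, a feasible point of \eqref{D} would give
\[
0=\delta x^T(Px+q+A^Ty)=q^T\delta x+(A\delta x)^Ty<0.
\]
This proves (i) and (ii), and hence (iii). \qed

\section{Conclusions}
The convergence and infeasibility guarantees of approximate ADMM follow from Lemma~\ref{lem:key} and one projection onto a convex set. Allowing a complementarity gap removes the need for Pazy's convexity theorem, for a formula for the range of the Douglas--Rachford displacement, and for the asymptotics of projections. No comparison with an exact run is needed either. The argument uses the quadratic objective, which makes $r$ affine, so it does not replace the analysis of general convex functions in \cite{Banjac}. As in \cite{RGN}, no certificate is asserted when $\delta x$ and $\delta y$ both vanish.

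\appendix
\section{Convergence of the steps}\label{app}
We prove Theorem~\ref{thm:steps}, starting with the lower bound on the growth of $(s^k)$.

\begin{lemma}\label{lem:speed}
The limit $L:=\lim_k\norm{r^k}$ exists, and $N\alpha L\le\norm{s^N-s^0}+2E$ for every $N\ge1$.
\end{lemma}
\begin{proof}
Fix $N\ge1$ and put
\[
t_k:=\norm{s^{k+N}-s^k},\qquad u_k:=\norm{s^{k+N}-s^k+\alpha(r^{k+N}-r^k)}.
\]
Lemma~\ref{lem:key} for the zero-gap points $\hat w^{k+N}$ and $\hat w^k$, together with \eqref{iter}, gives
\[
\alpha(2-\alpha)\norm{r^{k+N}-r^k}^2\le t_k^2-u_k^2,\qquad t_{k+1}-\norm{e^k}-\norm{e^{k+N}}\le u_k\le t_k.
\]
By \eqref{quasi}, $t_k$ has a limit, which is at most $t_0+2E$. Then $u_k$ has the same limit, so $r^{k+N}-r^k\to0$. As this holds for every $N$,
\[
s^{k+N}-s^k-N\alpha r^k=\sum_{j=0}^{N-1}\big(\alpha(r^{k+j}-r^k)+e^{k+j}\big)\to0\qquad(k\to\infty).
\]
Hence $N\alpha\norm{r^k}$ converges to $\lim_kt_k\le\norm{s^N-s^0}+2E$.
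\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:steps}]
We claim that $L\le\norm{r(w)}$ for every $w\in\W$. We may assume $L>0$. Put $d_k:=\norm{s^k-s(w)}$. Lemma~\ref{lem:speed} gives $\liminf_k d_k/k\ge\alpha L$. In particular $d_k\to\infty$, so $\sqrt{d_k^2+2\alpha g(w)}-d_k\to0$. By \eqref{dist},
\[
\alpha L\le\liminf_{k\to\infty}\frac{d_k}{k}\le\limsup_{k\to\infty}\,(d_{k+1}-d_k)\le\alpha\norm{r(w)},
\]
which proves the claim. Taking the infimum over $w$ gives $L\le\norm{\ell}$. Finally, \eqref{vi} at $\hat w^k$ yields
\[
\norm{r^k-\ell}^2\le\norm{r^k}^2-\norm{\ell}^2\to L^2-\norm{\ell}^2\le0.\qedhere
\]
\end{proof}

\end{document}
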